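# The Exact Depth of Bad Local Minima for Johnson-Lindenstrauss Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsikouras, Caramanis and Tzamos showed that the maximum distortion of a linear map from $n$ unit vectors into $\mathbb R^k$ has bad local minima, and avoided them by optimizing over Gaussian samplers. We determine how deep these minima can be. Let $\varepsilon=2\sqrt{\ln n/k}$ be the distortion guaranteed by a Gaussian matrix, and let $D\ge2\varepsilon$ be bounded away from $1$. When $\ln k\ll\ln n\ll k$, the worst-case height that a continuous path must climb to escape a local minimum of distortion $D$ is

$$(1+o(1))\cdot\tfrac12(1-D^2)\big(1+\sqrt{1-D^2}\big)\big(\sqrt{D^2+\varepsilon^2}-D\big).$$

Its order is $\ln n/(kD)$ as soon as $n\ge k^{2+\Omega(1)}$. The extremal minimum is the rescaled PCA projection of its dataset, and it is equally deep in the space of samplers. We also show that exactly $(k+1)(k+2)/2$ points are needed to create a strict local minimum of positive distortion.

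## 1 Introduction

The Johnson-Lindenstrauss (JL) lemma [JL84] says that a random $k\times d$ matrix preserves the squared norms of $n$ unit vectors up to an error of $O(\sqrt{\log n/k})$. Tsikouras, Caramanis and Tzamos [TCT24] asked whether such a matrix can be found by local optimization, and gave two answers. Over matrices, the maximum distortion can have a strict local minimum of constant value, on a dataset of $O(k^2)$ points. Over Gaussian samplers, which have one additional variance parameter, second-order descent from the standard Gaussian reaches a JL matrix.

The negative answer concerns a neighborhood of radius $1/\mathrm{poly}(k)$, and does not say how serious the obstacle is. The usual measure of this is the *depth* of the minimum, which, for example, governs the cooling schedule of simulated annealing [Haj88]. The positive answer concerns one initialization, and does not say whether the variance parameter helps a method that is already trapped. This leads to our question:

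> *How far must the distortion rise before optimization can leave a bad local minimum, and does passing to samplers reduce the climb?*

**Our Contributions and a Conceptual Road Map.** We answer the first part with the sharp leading constant, and show that in the worst case samplers do not reduce the climb.

**Step 1:** We find the number of points at which traps first appear.

**Theorem (Informal version of Theorem 1).** *With fewer than $(k+1)(k+2)/2$ points, every matrix can reach an exact embedding without exceeding its initial distortion. With that many points, a strict local minimum can have any distortion in $(0,1)$.*

**Step 2:** We bound the depth of all traps by rotating towards a Gaussian matrix. Define

$$\Delta(D,\varepsilon)=\tfrac12(1-D^2)\big(1+\sqrt{1-D^2}\big)\big(\sqrt{D^2+\varepsilon^2}-D\big).\tag{1}$$

For small $D$, the height $D+\Delta$ is about $\sqrt{D^2+\varepsilon^2}$. For constant $D$, the climb $\Delta$ has order $\varepsilon^2$.

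**Theorem (Informal version of Theorem 2).** *On every dataset, every matrix of distortion $D$ can reach a JL matrix while climbing at most $(1+o(1))\Delta(D,2\sqrt{\ln n/k})$.*

**Step 3:** The path of Step 2 ignores the data. Our main result is a dataset on which no path does better to first order, provided $k=n^{o(1)}$.

**Theorem (Informal version of Theorem 3).** *There is a dataset whose rescaled PCA projection is a strict local minimum of distortion $D$ and depth at least $(1-o(1))\Delta(D,2\sqrt{\ln(n/k^2)/k})$.*

**Step 4:** We carry this lower bound over to the larger space.

**Theorem (Informal version of Theorem 4).** *Every path of Gaussian samplers that escapes this minimum makes the same climb.*

Thus the guarantee of [TCT24] relies on its initialization: the deepest traps survive in the space of samplers.

## 2 Related Work and Alternative Approaches

The closest work is [TCT24]. Both of our examples use its idea of mixing points that the trap stretches with points that it shrinks. Its example has $2k(k+1)$ points and comes with no estimate of depth. The sampler method was later extended to other problems in [TPMT25]. We know of no earlier sharp estimate of barrier heights for the distortion objective.

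**Optimal distortion.** Lower bounds for JL embeddings appear in [LN16, LN17, AK17], and the sharp constant for random maps appears in [BGK18]. Jain [Jai26] proved the matching upper bound in the full parameter range. These results concern the global minimum. Like [LN16], we use random points to defeat many matrices at once.

**Low-rank landscapes.** The matrix $A$ is a Burer-Monteiro factor of $A^\top A$. The first half of Theorem 1 is a variant of the rank reduction arguments of [Bar95, Pat98, BM05]. Waldspurger and Waters [WW20] construct spurious second-order critical points at the corresponding threshold for semidefinite programs with a freely chosen linear cost. For the smooth squared-stress objective on all pairwise distances, extra dimensions remove the spurious minima [Cri26, YZ26].

**Barriers.** Low paths between solutions have been studied for neural networks [FB17, KWL+19]. Our lower bound follows the overlap gap approach [Gam21], in which every candidate at a certain overlap with a reference solution is shown to be poor. An overlap gap for a different JL problem, finding a vector that a given random matrix contracts, appears in [BRVV25].

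## 3 Preliminaries and Notation

A dataset consists of unit vectors $x_1,\dots,x_n\in\mathbb R^d$. The distortion of $A\in\mathbb R^{k\times d}$ is

$$h(A)=\max_i\big|\,\|Ax_i\|^2-1\big|.$$

It is the same for all *rotations* $OA$ with $O\in O(k)$. Paths are continuous maps defined on $[0,1]$.

**Definition 1.** A matrix $A$ is a *strict local minimum* if every nearby matrix other than a rotation of $A$ has larger distortion. Its *depth* is the infimum of $\max_r h(A_r)-h(A)$ over paths $(A_r)$ from $A$ to a matrix of smaller distortion.

**Definition 2.** The *sampler* $(M,\sigma)$, with $\sigma\ge0$, outputs $M+\sigma Z$, where $Z$ has independent standard Gaussian entries. In this normalization the initialization of [TCT24] is $(0,k^{-1/2})$.

Since $h(cA)$ is convex in $c^2$, the distortion along a rescaling is largest at an endpoint. Also,

$$h(A)\ge\tanh\operatorname{sp}(A),\qquad\text{where }\operatorname{sp}(A)=\tfrac12\ln\frac{\max_i\|Ax_i\|^2}{\min_i\|Ax_i\|^2},\tag{2}$$

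and $\operatorname{sp}(A)=\infty$ if the minimum vanishes. Equality holds for the best rescaling of $A$.

**Regime.** Fix $D_0<1$. Apart from Theorem 1, we assume $n/k^2\to\infty$ and $\ln n=o(k)$, and write

$$\Lambda=\ln(n/k^2),\qquad\varepsilon=2\sqrt{\ln n/k},\qquad\varepsilon_-=2\sqrt{\Lambda/k}.$$

The constants $c,C>0$ may depend on $D_0$ and may change from line to line. All $o(1)$ terms are uniform over datasets, matrices and $D\in(0,D_0]$.

Let $J(t)=t-1-\ln t$. For $\ell>0$ and $\gamma\ge0$, put

$$T_\pm(\ell,\gamma)=1+(1+\gamma)(e^{\pm\ell}-1),\qquad s=2\sinh(\ell/2),\qquad\Gamma(\ell,\varepsilon)=\sqrt{1+\varepsilon^2/s^2}-1.$$

The following calculation, proved in Appendix A.1, is the source of formula (1).

**Lemma 1.** *For bounded $\ell>0$ and sufficiently small $\gamma\ell$ and $\varepsilon>0$:*

*(a) $J(T_\pm(\ell,\gamma))-J(e^{\pm\ell})=(1+O(\gamma\ell))\,s^2(\gamma+\gamma^2/2)$.*

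*(b) $\frac12\ln\big(T_+(\ell,\gamma)/T_-(\ell,\gamma)\big)=\ell+(1+O(\gamma\ell))\,\gamma\sinh\ell$.*

*(c) With $D=\tanh\ell$ and $\Gamma=\Gamma(\ell,\varepsilon)$, we have $\Gamma\ell\le\varepsilon$, $s^2(\Gamma+\Gamma^2/2)=\varepsilon^2/2$, and $(1-D^2)\Gamma\sinh\ell=(1+O(\varepsilon))\Delta(D,\varepsilon)$.*

We use three standard results.

- **Nets** [HW87, BEHW89]. For a class of sets of VC dimension at most $q$, a sample of $Cqp^{-1}\ln(2/p)$ independent points meets every set of measure at least $p$, with probability at least $1/2$.
- **Gaussian estimates** [DS01]. An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $a$ with probability at most $2e^{-a^2/(2L^2)}$. For $q\ge k$, a standard Gaussian $k\times q$ matrix has least singular value at least $\sqrt q-\sqrt k-a$ with probability at least $1-e^{-a^2/2}$.
- **Semialgebraic sets** [BCR98]. Such a set has finitely many connected components, and each is path connected.

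**Notation.** We write $P_V$ for the orthogonal projection onto $V$, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm.

## 4 The Main Results

This section follows the four steps of the introduction. The longer proofs are in the appendix.

**Step 1:** Let $N_k=(k+1)(k+2)/2$.

**Theorem 1.** *Let $k\ge1$.*

*(a) If $n<N_k$, every $A$ is joined to a matrix of distortion $0$ by a path on which $h\le h(A)$. In particular, no strict local minimum has positive distortion.*

*(b) For every $D\in(0,1)$, there are $N_k$ unit vectors in $\mathbb R^{k+1}$ for which $\sqrt2\,[I_k\ 0]$ is a strict local minimum of distortion $D$.*

On the data in (b), a Gaussian matrix achieves distortion $O(\sqrt{\log k/k})$ as $k$ grows.

**Proof Sketch:** For (a), the extreme points of each sublevel set of Gram matrices have rank at most $k$. For (b), we construct a quadratic interpolation rule on two concentric spheres, whose weights are positive on the inner sphere and negative on the outer one. These weights certify local minimality. See Appendix A.2. ∎

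**Step 2:** The upper bound rests on a planar inequality.

**Lemma 2.** *For $t,b>0$ and real $a,\phi$,*

$$J\big((\sqrt t\cos\phi+a\sin\phi)^2+b^2\sin^2\phi\big)\le J(t)+a^2+J(b^2).$$

*Proof.* Let $y=(\sqrt t,0)$ and $g=(a,b)$. Put $z=y\cos\phi+g\sin\phi$ and $z'=-y\sin\phi+g\cos\phi$. Then $\|z\|^2+\|z'\|^2=t+a^2+b^2$ and $\|z\|^2\|z'\|^2\ge\det(z,z')^2=tb^2$. Hence $J(\|z\|^2)+J(\|z'\|^2)$ is at most the right side, and $J\ge0$. ∎

The right side does not depend on $\phi$, so one union bound controls an entire arc of matrices.

**Theorem 2.** *For every dataset of at most $n$ points and every $A$ with $h(A)\le D\le D_0$, there is a path of samplers $(M_r,\sigma_r)$ from $(A,0)$ to $(0,k^{-1/2})$ with the following property. With probability $1-o(1)$ over a single $Z$,*

$$\max_r h(M_r+\sigma_rZ)\le D+(1+o(1))\Delta(D,\varepsilon),\qquad h(Z/\sqrt k)\le(1+o(1))\varepsilon.$$

Fixing such a $Z$ gives a path of matrices. The proof is in Appendix A.3.

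**Step 3:** A lower bound must handle paths that use the data, lose rank, or pass through ill-conditioned matrices. We measure the progress of a path by its row space alone.

**Step 3A:** Let $d=k+m$, and let $Y$ be the span of the first $k$ coordinates. For a $k$-dimensional subspace $V$, put $\theta(V)=\operatorname{tr}(P_VP_Y)/k$. For $W\in\mathbb R^{k\times d}$, let $\tau(W)$ be the Frobenius distance from $W^\top W$ to $\operatorname{span}\{P_Y,P_{Y^\perp}\}$.

**Lemma 3.** *For every $R>1$ there are $c,C>0$ such that the following holds. Let $\|W\|_F=1$, and let $V$ be a $k$-dimensional subspace containing the rows of $W$. For $T\in[1/R,R]$, put*

$$t=1+\theta(V)(T-1),\qquad K=\tfrac k2\big(J(T)-J(t)\big).$$

*Assume $k\ge C$, $K\le ck$ and $m\ge k\max(1,K)$. Let $\hat\xi=(\sqrt{kt}\,u,\sqrt m\,v)$, where $u\in S^{k-1}$ and $v\in S^{m-1}$ are independent and uniform. Then, for either sign,*

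$$\Pr\Big[\pm\big(\|W\hat\xi\|^2-T\big)\ge c\,\tau(W)-\tfrac km|T-t|\Big]\ge c\,e^{-K-C\sqrt K}.$$

**Proof Sketch:** We change measure, as in Cramér's theorem. The data come from a Gaussian of variance $t$ on $Y$, which we compare with a Gaussian of variance $T$ on $V$. The relation between $t$ and $T$ makes their relative entropy exactly $K$, whatever the singular values of $W$ are. See Appendix A.4. ∎

**Step 3B:** We now define the dataset. Given $D\in[\varepsilon_-,D_0]$, set

$$m=k\lceil\Lambda\rceil,\qquad\eta=\Lambda^{-1/2},\qquad\rho_\pm=1-\eta(1\pm D),$$

$$x^\pm(u,v)=\big(\sqrt{\eta(1\pm D)}\,u,\ \sqrt{\rho_\pm}\,v\big).$$

Draw $N=\lfloor n/8\rfloor$ independent uniform pairs $(u_j,v_j)\in S^{k-1}\times S^{m-1}$. The dataset consists of $x^+$ and $x^-$ evaluated at all four sign changes $(\pm u_j,\pm v_j)$ of each pair. The trap is

$$A_0=\eta^{-1/2}[I_k\ 0],\qquad\|A_0x^\pm\|^2=1\pm D.$$

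Put $\ell=\operatorname{artanh}D$ and $\ell'=\ell+\frac12\ln(\rho_-/\rho_+)=(1+O(\eta))\ell$, and let $t_\pm=e^{\pm\ell'}$. By the choice of $\ell'$, a single number $\zeta\in(0,1]$ satisfies $\eta(1\pm D)/\rho_\pm=\zeta^2t_\pm$ for both signs. With $S=\operatorname{diag}(\zeta k^{-1/2}I_k,\ m^{-1/2}I_m)$, we have

$$x^\pm(u,v)=\sqrt{\rho_\pm}\;S\,(\sqrt{kt_\pm}\,u,\sqrt m\,v).\tag{3}$$

Call $\theta$ an *overlap* of $A$ if $\theta=\theta(V)$ for some $k$-dimensional $V$ containing the rows of $AS$. A matrix of rank $k$ has a unique overlap, and that of $A_0$ is $1$.

**Lemma 4.** *There are a realization of the dataset and a number $\gamma_1=(1-o(1))\Gamma(\ell,\varepsilon_-)$ such that:*

*(a) If $A$ has an overlap $1/(1+\gamma)$ with $0\le\gamma\le\gamma_1$, then*

$$h(A)\ge D+(1-o(1))\frac{\gamma}{\gamma_1}\Delta(D,\varepsilon_-).$$

*Such an $A$ has $h(A)>D$ unless it is a rotation of $A_0$.*

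*(b) The dataset is centered, and $Y$ is its top $k$-dimensional principal subspace.*

**Proof Sketch:** The events in Lemma 3 are quadratic inequalities, so one sample meets all of them. For each $A$, this gives one point that is stretched and one that is shrunk. See Appendix A.5. ∎

**Step 3C:** An escaping path must cross every overlap in this range, which gives the main result.

**Theorem 3.** *For every $D\in[\varepsilon_-,D_0]$, there is a dataset of at most $n$ points in dimension $O(k\Lambda)$ whose rescaled PCA projection $A_0$ is a strict local minimum of distortion $D$. The distortion decreases strictly along the segment from $0$ to $A_0$. Every path from $A_0$ to a matrix of distortion at most $D$, other than a rotation of $A_0$, contains a matrix of distortion at least*

$$D+(1-o(1))\Delta(D,\varepsilon_-).$$

*Proof.* Take the dataset of Lemma 4. For $r\in[0,1]$ we have $h(rA_0)=1-r^2(1-D)$, which is strictly decreasing.

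Let $\mathcal C_\ge(\theta)$ and $\mathcal C_\le(\theta)$ be the sets of matrices having an overlap at least $\theta$ and at most $\theta$, respectively. They cover $\mathbb R^{k\times d}$, and they are closed because the Grassmannian is compact. The $k$-dimensional subspaces containing a given subspace form a connected set. So a matrix in both sets has $\theta$ itself as an overlap.

Let $\theta_1=1/(1+\gamma_1)$. Since $A_0\notin\mathcal C_\le(\theta_1)$, a neighborhood of $A_0$ lies in $\mathcal C_\ge(\theta_1)$, and Lemma 4(a) gives strict local minimality. By the same lemma, the end of the path lies outside $\mathcal C_\ge(\theta_1)$. The path is connected, so it contains a matrix in both closed sets. Lemma 4(a) with $\gamma=\gamma_1$ bounds the distortion of that matrix. ∎

**Corollary 1.** *Let $2\varepsilon\le D\le D_0$, and let $B$ be the supremum of the depth over all datasets of at most $n$ points and all matrices of distortion $D$. Then*

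$$(1-o(1))\frac{\ln(n/k^2)}{\ln n}\,\Delta(D,\varepsilon)\le B\le(1+o(1))\,\Delta(D,\varepsilon).$$

*Hence $B=(1+o(1))\Delta(D,\varepsilon)$ if $k=n^{o(1)}$, and $B=\Theta(\ln n/(kD))$ if $n\ge k^{2+a}$ for a fixed $a>0$.*

*Proof.* The path of Theorem 2 ends below $D$, which gives the upper bound. Writing $\sqrt{D^2+\varepsilon^2}-D=\varepsilon^2/(\sqrt{D^2+\varepsilon^2}+D)$ shows that $\Delta(D,\varepsilon_-)\ge(\varepsilon_-/\varepsilon)^2\Delta(D,\varepsilon)$. Theorem 3 then gives the lower bound. ∎

When $n=k^{2+o(1)}$, Theorem 3 would be false with $\varepsilon$ in place of $\varepsilon_-$. Appendix B deduces this from [Jai26].

**Step 4:** For each fixed $Z$, Theorem 3 forces an escaping path $M_r+\sigma_rZ$ over the barrier. The crossing time may depend on $Z$, so every individual sampler could still be good most of the time. The last theorem rules this out.

**Theorem 4.** *On the dataset of Theorem 3, consider any path of samplers from $(A_0,0)$ to a sampler whose output has distortion less than $D$ with probability at least $1/6$. Some sampler $(M,\sigma)$ on this path satisfies*

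$$\Pr\big[h(M+\sigma Z)\ge D+(1-o(1))\Delta(D,\varepsilon_-)\big]\ge1-e^{-ck}.$$

**Proof Sketch:** The overlap of $M+\sigma Z$ concentrates, uniformly in $M$ and $\sigma$. Almost all samples therefore reach the top of the barrier at the same time. See Appendix A.6. ∎

The simulations of [TCT24] use the expected distortion $\mathbb E\,h(M+\sigma Z)$. By Theorem 4 and Markov's inequality, a path from $(A_0,0)$ must raise this quantity by $(1-o(1))\Delta(D,\varepsilon_-)$ before it can lower it to $D/2$.

## 5 Conclusion

For $\ln k\ll\ln n\ll k$, rotating towards a Gaussian matrix is a worst-case optimal way to leave a bad local minimum, including the leading constant. Neither knowledge of the data nor a variance parameter improves on it. These are statements about continuous paths, and they do not bound running time. We have not determined the leading constant when $n$ is polynomial in $k$. For $n=k^{2+o(1)}$ and constant $D$, our bounds differ by the factor $\ln n/\ln(n/k^2)$.

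## Appendix A: Proofs of Sections 3 and 4

### A.1 Proof of Lemma 1

Let $t=e^{\pm\ell}$ and $z=\gamma(t-1)/t=O(\gamma\ell)$. Then $T_\pm=t(1+z)$ and $(t-1)^2/t=s^2$. Hence

$$J(T_\pm)-J(t)=\gamma(t-1)-\ln(1+z)=\gamma s^2+(1+O(\gamma\ell))\frac{\gamma^2s^2}{2t}.$$

Replacing $1/t$ by $1$ changes this by $O(\gamma\ell)\gamma s^2$, which proves (a). The two values of $z$ have opposite signs and differ by $2\gamma\sinh\ell$, which proves (b).

The first two claims of (c) follow from the definition of $\Gamma$ and from $\ell\le s$. For the third, write

$$\Gamma\sinh\ell=\frac{\varepsilon^2\coth(\ell/2)}{2\big(1+\sqrt{1+\varepsilon^2/s^2}\big)},\qquad\coth(\ell/2)=\frac{1+\sqrt{1-D^2}}D.$$

Since $1/s-1/D$ is bounded, replacing $\varepsilon/s$ by $\varepsilon/D$ costs a factor $1+O(\varepsilon)$. This gives (1). ∎

### A.2 Proof of Theorem 1

**Part (a).** We may assume that the data span $\mathbb R^d$, since $h$ depends only on the restriction to their span. Then the convex sets

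$$\mathcal K_a=\{X\succeq0:\ |x_i^\top Xx_i-1|\le a\text{ for all }i\}$$

are compact. Their extreme points have rank at most $k$. Indeed, if $X$ has larger rank, the symmetric matrices supported on its range form a space of dimension at least $N_k>n$. Some nonzero $E$ in this space has $x_i^\top Ex_i=0$ for all $i$, and $X\pm rE\in\mathcal K_a$ for small $r$.

Let $\mathcal C$ be the component of $A$ in the compact semialgebraic set $\{h\le h(A)\}$. It is compact, relatively open and path connected. Let $A_1$ minimize $h$ on $\mathcal C$, and suppose that $a=h(A_1)>0$.

The elements of $\mathcal K_a$ whose range lies in that of $A_1^\top$ form a nonempty closed face. Choose an extreme point $X_*$ of this face, and write $X_*=A_1^\top QA_1$ with $Q\succeq0$. The path $((1-r)I+rQ)^{1/2}A_1$ has distortion at most $a$, so its endpoint $A_*$ lies in $\mathcal C$.

For $r\in(0,1)$, the matrix $(1-r)X_*+rI$ lies in $\mathcal K_{(1-r)a}$. It is therefore a convex combination of $d^2+1$ extreme points of that set. Let $r\to0$ along a sequence on which these points and their weights converge. Since $X_*$ is extreme in $\mathcal K_a$, one of the limit points is $X_*$.

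We obtain $k\times d$ matrices $B_j$ with $h(B_j)<a$ and $B_j^\top B_j\to X_*=A_*^\top A_*$. After passing to a subsequence and applying a fixed rotation, $B_j\to A_*$. Thus $B_j\in\mathcal C$ for large $j$, which contradicts the choice of $A_1$.

**Part (b), dataset construction.** Let $q_+=\sqrt{(1+D)/(1-D)}$ and $q_-=1/q_+$. Call $y\in\mathbb R^k$ *outer* if $\|y\|=q_+$ and *inner* if $\|y\|=q_-$. We construct $N_k$ such points $y_i$ with two properties:

1. A polynomial $p$ of degree at most two is determined by its values at the $y_i$.
2. In the resulting identity $p(0)=\sum_i\omega_ip(y_i)$, inner points have positive weights and outer points have negative weights.

For $k=1$, take $q_-,-q_-,q_+$. Their weights are

$$\frac{q_+}{2(q_+-q_-)},\qquad\frac{q_+}{2(q_++q_-)},\qquad-\frac{q_-^2}{q_+^2-q_-^2}.$$

For $k>1$, place the previous configuration in the hyperplane where the last coordinate $y^{(k)}$ vanishes. Let $y_1$ be one of its inner points, and put $z_0=q_-e_k$. The ray from $z_0$ through $y_1$ meets the outer sphere beyond $y_1$, below the hyperplane.

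Choose linearly independent vectors $g_1,\dots,g_k$ close to $y_1-z_0$ and with average $y_1-z_0$. The rays from $z_0$ in these directions meet the outer sphere at points $z_j=z_0+c_jg_j$ below the hyperplane, with $c_j>1$. Since $y_1=z_0+\sum_j(z_j-z_0)/(kc_j)$, the point $y_1$ is interior to the simplex $z_0,\dots,z_k$.

Add these $k+1=N_k-N_{k-1}$ points. A quadratic vanishing on the old points is $y^{(k)}$ times an affine function, so property 1 holds. The old weights are unchanged, and the new weights are zero.

Now move $y_1$ slightly below the hyperplane along the inner sphere. This preserves property 1 and the signs of the old weights, and $y_1$ stays inside the simplex. Let $b_j$ be the barycentric coordinate of $z_j$. The identity for $p(y)=y^{(k)}b_j(y)$ reads

$$0=\omega_1\,y_1^{(k)}\,b_j(y_1)+\omega(z_j)\,z_j^{(k)}.$$

The first term is negative, so $\omega(z_j)$ has the sign of $z_j^{(k)}$. This proves property 2.

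**Part (b), distortion analysis.** Put $x_i=(y_i,1)/\sqrt{1+\|y_i\|^2}$ and $A_*=\sqrt2\,[I_k\ 0]$. Then $\|A_*x_i\|^2$ is $1+D$ at outer points and $1-D$ at inner points.

Suppose that $A$ is close to $A_*$ and $h(A)\le D$. Let $E=A^\top A-A_*^\top A_*$ and $p(y)=(y,1)^\top E(y,1)$. Then $p\ge0$ at inner points and $p\le0$ at outer points. The two properties give

$$E_{k+1,k+1}=p(0)=\sum_i|\omega_i|\,|p(y_i)|\ge c_*\|E\|$$

for some $c_*>0$ depending on the dataset. On the other hand, $A^\top A$ is singular and its leading $k\times k$ block is close to $2I_k$. The Schur complement of this block vanishes, so $E_{k+1,k+1}=O(\|E\|^2)$. Hence $E=0$, and $A$ is a rotation of $A_*$. ∎

### A.3 Proof of Theorem 2

Let $\ell=\operatorname{artanh}D$ and $A'=(1-D^2)^{-1/4}A$. Then $t_i=\|A'x_i\|^2\in[e^{-\ell},e^\ell]$. Put $G=Z/\sqrt{k-2}$. Let $a_i$ be the component of $Gx_i$ along $A'x_i$, and let $b_i$ be the norm of its orthogonal part.

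**The good event.** The pair $(a_i,b_i)$ has density proportional to $e^{-\psi}$ on $\mathbb R\times(0,\infty)$, where $\psi(a,b)=\frac{k-2}2(a^2+J(b^2))$. This function is convex and vanishes at $z_0=(0,1)$. For $0<\beta<1$ we therefore have $\psi(z_0+\beta(z-z_0))\le\beta\psi(z)$, and a change of variables gives

$$\int e^{-\beta\psi}\le\beta^{-2}\int e^{-\psi}.$$

For $L>1$, Markov's inequality applied to $e^{(1-\beta)\psi}$ with $\beta=1/L$ gives $\Pr[\psi>L]\le L^2e^{1-L}$. Take $L=\ln n+3\ln\ln n$. With probability $1-o(1)$,

$$a_i^2+J(b_i^2)\le\alpha:=\frac{2L}{k-2}=(1+o(1))\frac{\varepsilon^2}2\qquad\text{for all }i.$$

We work on this event. Lemma 2 with $t=1$ and $\phi=\pi/2$ gives $J(\|Gx_i\|^2)\le\alpha$. Hence $h(Z/\sqrt k)\le(1+o(1))\varepsilon$.

**The arc.** By Lemma 1, we can choose $\gamma=(1+o(1))\Gamma(\ell,\varepsilon)$ so that $T_\pm=T_\pm(\ell,\gamma)$ satisfy $J(T_\pm)\ge J(e^{\pm\ell})+\alpha$. For $\phi\in[0,\pi/2]$, let $A_\phi=A'\cos\phi+G\sin\phi$. Then

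$$\|A_\phi x_i\|^2=(\sqrt{t_i}\cos\phi+a_i\sin\phi)^2+b_i^2\sin^2\phi.$$

Replacing $(t_i,a_i)$ by $(e^\ell,|a_i|)$ cannot decrease this expression. So it is at most $T_+$ by Lemma 2.

In the other direction,

$$|\sqrt{t_i}\cos\phi+a_i\sin\phi|\ge\max\{0,\ e^{-\ell/2}\cos\phi-|a_i|\sin\phi\}.$$

The right side equals $e^{-\ell/2}\cos\phi+a'\sin\phi$ for some $|a'|\le|a_i|$. Lemma 2 then gives $\|A_\phi x_i\|^2\ge T_-$.

With $\lambda^2=2/(T_++T_-)$, Lemma 1 yields

$$h(\lambda A_\phi)\le\tanh\big(\tfrac12\ln(T_+/T_-)\big)=D+(1+o(1))\Delta(D,\varepsilon).$$

**The path.** Rescale $A$ to $\lambda A'$, follow the arc to $\lambda G$, and rescale to $Z/\sqrt k$. The scalars do not depend on $Z$, so this is a path of samplers. The two rescalings are controlled by their endpoints.

It remains to check that $(1+o(1))\varepsilon\le D+(1+o(1))\Delta$. This is immediate if $D\ge2\varepsilon$. Otherwise $D=o(1)$, so $\Delta=\Theta(\varepsilon)$ and $D+\Delta=(1+o(1))\sqrt{D^2+\varepsilon^2}$, which suffices. ∎

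### A.4 Proof of Lemma 3

Constants in this proof depend only on $R$. Write $\theta=\theta(V)$ and $\tau=\tau(W)$. Let $\mu$ and $\nu$ be the centered Gaussian measures with covariances

$$\Sigma_0=I+(t-1)P_Y,\qquad\Sigma=I+(T-1)P_V.$$

For $\xi=(y,w)\in\mathbb R^k\times\mathbb R^m$, put $\hat\xi=(\sqrt{kt}\,y/\|y\|,\ \sqrt m\,w/\|w\|)$. Under $\mu$, this has the law in the statement. Under $\nu$,

$$\mathbb E\|y\|^2=k+k\theta(T-1)=kt,\qquad\mathbb E\|w\|^2=m+k(T-t),\qquad\mathbb E\|W\xi\|^2=T.\tag{4}$$

**Cost of the change of measure.** The eigenvalues $\lambda_j$ of $\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}$ lie in $[R^{-2},R^2]$. By (4), their sum is $d+k(T-t)$. Their product is $(T/t)^k$. Hence

$$\tfrac12\sum_jJ(\lambda_j)=\tfrac k2\big(T-t-\ln(T/t)\big)=K.$$

It follows that $\sum_j(\lambda_j-1)^2\le CK$ and $\|\Sigma-\Sigma_0\|_F\le C\sqrt K$. Under $\nu$, the variable $\ln(d\nu/d\mu)$ has mean $K$ and variance $\frac12\sum_j(\lambda_j-1)^2\le CK$.

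**Removing the scalar blocks.** Write $W^\top W=\beta P_Y+\beta'P_{Y^\perp}+E$, where both diagonal blocks of $E$ have trace zero. Then $\|E\|_F=\tau$ and $0\le\beta'\le1/m$. By (4),

$$\|W\hat\xi\|^2-T=\hat\xi^\top E\hat\xi-\operatorname{tr}(E\Sigma)-\beta'k(T-t).\tag{5}$$

**The effect of normalization.** Split $E=E_1+E_2+E_3$ into its first diagonal block, its off-diagonal blocks and its second diagonal block. Let $Q_j=\xi^\top E_j\xi$. Since $\operatorname{tr}(E_j\Sigma_0)=0$,

$$|\mathbb E_\nu Q_j|=|\operatorname{tr}(E_j(\Sigma-\Sigma_0))|\le C\tau\sqrt K,\qquad\operatorname{Var}_\nu Q_j\le C\tau^2.$$

We have $\hat\xi^\top E\hat\xi=\sum_jf_jQ_j$, where $f_1=kt/\|y\|^2$, $f_3=m/\|w\|^2$ and $f_2=\sqrt{f_1f_3}$.

Under $\nu$, the variables $1/f_1$ and $1/f_3$ have variances $O(1/k)$ and means $1$ and $1+k(T-t)/m$. Since $t$ lies between $1$ and $T$, strong convexity of $J$ on $[1/R,R]$ gives $(T-t)^2\le CK/k$. The assumption on $m$ then gives $k|T-t|/m\le C/\sqrt k$.

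By Chebyshev's inequality, the following hold together outside a set of $\nu$-measure $1/500$:

$$|f_j-1|\le\frac C{\sqrt k},\qquad|Q_j|\le C\tau\sqrt{1+K}\quad(j=1,2,3),\qquad\ln\frac{d\nu}{d\mu}\le K+C\sqrt K.\tag{6}$$

Because $(1+K)/k$ is small, on this event we have

$$|\hat\xi^\top E\hat\xi-\xi^\top E\xi|\le C\tau\sqrt{(1+K)/k}\le\frac\tau{32R}.\tag{7}$$

**Both signs occur.** Under $\nu$, the variable $X=\xi^\top E\xi-\operatorname{tr}(E\Sigma)$ has the form $\sum_jc_j(g_j^2-1)$ with independent standard Gaussians $g_j$. Its standard deviation $\varsigma$ is at least $\tau/R$, and

$$\mathbb EX^4=3\varsigma^4+48\sum_jc_j^4\le15\varsigma^4.$$

Hölder's inequality gives $\mathbb E|X|\ge\varsigma/\sqrt{15}$. Since $X$ is centered, its positive and negative parts each have mean at least $\varsigma/(2\sqrt{15})$. The Paley-Zygmund inequality gives, for either sign,

$$\nu\big[\pm X\ge\tau/(16R)\big]\ge1/240.$$

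This also holds trivially when $\tau=0$.

The intersection of this event with (6) has $\nu$-measure at least $1/500$. By the last bound in (6), its $\mu$-measure is at least $e^{-K-C\sqrt K}/500$. On it, (5) and (7) give the required inequality. ∎

### A.5 Proof of Lemma 4

**Choosing the sample.** Let $\gamma_1=(1-\delta)\Gamma(\ell,\varepsilon_-)$. For $0\le\gamma\le\gamma_1$, Lemma 1 and $\ell'=(1+o(1))\ell$ give

$$K_\pm:=\tfrac k2\big(J(T_\pm(\ell',\gamma))-J(t_\pm)\big)\le(1+o(1))(1-\delta)\Lambda,$$

with an error term that does not depend on $\delta$. Let $\delta\to0$ slowly enough that $K_\pm\le\Lambda-\Lambda^{2/3}$.

Suppose that $A\ne0$ has an overlap $\theta=1/(1+\gamma)$ in this range. Apply Lemma 3 to $W=AS/\|AS\|_F$ and $T=T_\pm(\ell',\gamma)$, for which $1+\theta(T-1)=t_\pm$. The hypotheses hold because $T$ stays in a fixed compact subset of $(0,\infty)$, $K_\pm\le\Lambda=o(k)$ and $m\ge k\Lambda$. Each resulting event has probability at least

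$$p=c\exp\big(-\Lambda+\Lambda^{2/3}-C\sqrt\Lambda\big).$$

These events have the form $\{z^\top Qz\ge a\}$ with $z=(u,v)$. Such sets are halfspaces in the entries of $zz^\top$, so their class has VC dimension at most $d^2$. Since $n=k^2e^\Lambda$,

$$d^2p^{-1}\ln(2/p)=O\big(n\Lambda^3e^{-\Lambda^{2/3}+C\sqrt\Lambda}\big)=o(n).$$

With probability at least $1/2$, the $N$ sampled pairs therefore meet all these events simultaneously.

**Part (a).** The case $A=0$ is immediate, since $h(0)=1$ and $\Delta=o(1)$. Otherwise put $\gamma'=(1-k/m)\gamma$ and $\tau=\tau(W)$. We have $T_\pm(\ell',\gamma)-t_\pm=\gamma(t_\pm-1)$. So by (3), the dataset contains points $x^+$ and $x^-$ with

$$\frac{\|Ax^+\|^2}{\|AS\|_F^2}\ge\rho_+\big(T_+(\ell',\gamma')+c\tau\big),\qquad\frac{\|Ax^-\|^2}{\|AS\|_F^2}\le\rho_-\big(T_-(\ell',\gamma')-c\tau\big).$$

By Lemma 1(b),

$$\operatorname{sp}(A)\ge\tfrac12\ln\frac{T_+(\ell',\gamma')}{T_-(\ell',\gamma')}-(\ell'-\ell)=\ell+(1+o(1))\gamma\sinh\ell,$$

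and the inequality is strict if $\tau>0$. Now (2) and Lemma 1(c) give the stated bound.

If $h(A)\le D$, then $\gamma=0$ and $\tau=0$. The first equality puts the rows of $W$ in $Y$, and the second then makes $W^\top W$ a multiple of $P_Y$. So $A$ is a positive multiple of a rotation of $A_0$. The condition $h(A)\le D$ forces the multiple to be $1$.

**Part (b).** By the sign symmetries, the dataset has mean zero and covariance

$$\operatorname{diag}\Big(\frac\eta N\sum_ju_ju_j^\top,\ \frac{1-\eta}N\sum_jv_jv_j^\top\Big).$$

The two averages differ from $I_k/k$ and $I_m/m$ by at most $1/N=o(m^{-2})$ in expected squared Frobenius norm. With probability $1-o(1)$, the eigenvalues of the two blocks are therefore $(1+o(1))\eta/k$ and $(1+o(1))/m$. Since $\eta/k\ge\sqrt\Lambda/m$, the first block carries the top $k$ eigenvalues. Hence some realization satisfies both (a) and (b). ∎

### A.6 Proof of Theorem 4

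**Choosing the sampler.** Let $\gamma_2=(1-\Lambda^{-1/4})\gamma_1$ and $\theta_2=1/(1+\gamma_2)$. Write $A_r=M_r+\sigma_rZ$, and consider the sets of times

$$\{r:\Pr[A_r\in\mathcal C_\ge(\theta_2)]\ge5/6\},\qquad\{r:\Pr[A_r\in\mathcal C_\le(\theta_2)]\ge1/6\}.$$

They cover $[0,1]$. They are closed by the portmanteau theorem, because the law of $A_r$ is weakly continuous and both sets of matrices are closed. The first contains $0$, and the second contains $1$ by Lemma 4(a). Let $(M,\sigma)$ be the sampler at a time lying in both.

If $\sigma=0$, then $\theta_2$ is an overlap of $M$, and Lemma 4(a) finishes the proof. Assume now that $\sigma>0$. Then $B=(M+\sigma Z)S$ has rank $k$ almost surely. Let $V$ be its row space, and put

$$F(Z)=\|P_V-P_Y\|_F=\sqrt{2k(1-\theta(V))},\qquad F_2=\sqrt{2k(1-\theta_2)}.$$

The events $F\le F_2$ and $F\ge F_2$ each have probability at least $1/6$.

**Concentration.** Choose an $(m-k)$-dimensional subspace of $Y^\perp$ on which $M$ vanishes. The restriction of $B$ to it is $\sigma/\sqrt m$ times a standard Gaussian matrix. Since $m/k\to\infty$, the least singular value of $B$ is at least $\sigma/2$ on a set $\mathcal G$ of probability at least $1-e^{-cm}$.

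Take $Z,Z'\in\mathcal G$, with corresponding matrices $B,B'$ and row spaces $V,V'$. Using $B'(I-P_{V'})=0$ and $\|S\|\le k^{-1/2}$, we get

$$\|P_V-P_{V'}\|_F=\sqrt2\,\|P_V(I-P_{V'})\|_F\le\frac{2\sqrt2}\sigma\|(B-B')(I-P_{V'})\|_F\le\frac3{\sqrt k}\|Z-Z'\|_F.$$

Extend $F$ from $\mathcal G$ to the whole space with the same Lipschitz constant. By Gaussian concentration, $F$ lies in a fixed interval of length $1$ with probability at least $1-e^{-ck}$. This interval contains $F_2$, because both events above have probability at least $1/6$.

**Conclusion.** Since $\varepsilon_-\le D\le D_0$, we have $c\Lambda/k\le\gamma_2\le1$, and so $F_2\ge c\sqrt\Lambda$. Whenever $|F-F_2|\le1$, the overlap of $M+\sigma Z$ is therefore $1/(1+\gamma)$ with

$$\gamma=(1+O(\Lambda^{-1/2}))\gamma_2\in\big[(1-2\Lambda^{-1/4})\gamma_1,\ \gamma_1\big].$$

Lemma 4(a) gives the result. ∎

## Appendix B: The Factor $k^2$ in Theorem 3 Is Necessary

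Theorem 1.2 of [Jai26] states that for any $n$ unit vectors $z_i\in\mathbb R^{2q}$, there is $Q\succeq0$ of rank at most $q$ with

$$\max_i|z_i^\top Qz_i-1|\le C\sqrt{\ln(2+n/q^2)/q}.$$

We combine it with the device of freeing half of the coordinates, as in [KWL+19].

Let $k$ be even and $h(A)\le D_0$. Apply the theorem to the vectors $Ax_i/\|Ax_i\|\in\mathbb R^k$. The path $((1-r)I+rQ)^{1/2}A$ raises the distortion by $O(\varepsilon_-)$ and ends at a matrix $A_1$ of rank at most $k/2$.

Next, pad the data to a dimension of the form $2^jk$ and halve the dimension repeatedly with the same theorem. The errors are bounded by a geometric series, so we obtain a matrix $A_2$ of rank at most $k/2$ and distortion $O(\varepsilon_-)$. Rotate $A_2$ so that its range is orthogonal to that of $A_1$. Along $A_1\cos\phi+A_2\sin\phi$, each squared norm is then a convex combination of its two endpoint values.

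Thus $A$ reaches distortion $O(\varepsilon_-)$ after a climb of $O(\varepsilon_-)$. If $n=k^{2+o(1)}$ and $D=2\varepsilon$, then $\varepsilon_-=o(\varepsilon)$, while $\Delta(D,\varepsilon)=\Theta(\varepsilon)$. So in this range no matrix of distortion $D$ has depth comparable to $\Delta(D,\varepsilon)$. ∎
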